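# Self-Concordant Barriers That Are Not Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

The central path of the self-dual embedding involves the barrier only through its gradient. We ask whether anything is gained by replacing this gradient with a *barrier map*, which is homogeneous, monotone and self-concordant in the same way, but whose Jacobian need not be symmetric. Barrier maps retain the primal-dual symmetry and the $O(\sqrt\nu\log\frac1\delta)$ iteration bound, where $\nu$ is the complexity value and $\delta$ is the precision in the embedded problem. We show that the gain in $\nu$ can be unbounded. For the cone $\{(t,x)\in\Re\times\Re^n \mid t\ge\|x\|_r\}$, with $1<r<\infty$ and $\epsilon=|1-2/r|$, the best complexity value is $\Theta(1+\epsilon^3n)$ for barrier functions and $\Theta(1+\epsilon^4n)$ for barrier maps. When $\epsilon=n^{-1/4}$, the first is of order $n^{1/4}$ and the second is bounded. Our maps come from one substitution in the gradient of Zhang's barrier for a convex constraint. They also have a bounded complexity value for every smooth constraint whose Hessian stays within a factor $1\pm O(n^{-1/4})$ of a fixed positive definite matrix.

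**Keywords:** Convex Cones, Self-Dual Embedding, Self-Concordance, Monotone Maps, Complexity Value.

## 1 Introduction

In this paper we ask whether the barrier in a self-dual embedding has to be a function.

The embedding of Ye, Todd and Mizuno [14] was extended to general cones by Luo, Sturm and Zhang [9]. Zhang [16] applied it to a convex constraint $f(x)\le0$ by means of the cone and the barrier

$$\mathcal K_f=\mathrm{cl}\,\{(p,q,x)\mid p>0,\ q\ge pf(x/p)\},\qquad F_f=-\log p-\log(q-pf(x/p)).$$

He proved that $F_f$ is self-concordant for quadratic $f$, which gives an iteration bound independent of the number of variables. In his central path equations, the values of $f$ and of $\nabla f$ appear as separate ingredients. For a non-quadratic constraint one may therefore smooth $\nabla f$ and leave $f$ as it is. The result is in general not the gradient of any function. Can it be better than every gradient?

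Self-concordant monotone maps are due to Nesterov and Nemirovski [12, Chapter 7]. There, as in the homogeneous model of Andersen and Ye [1], the nonsymmetric Jacobian comes from the problem data, while the feasible set is still described by a barrier function. We know of no earlier work that gives up the symmetry in order to lower the complexity value of a cone.

For barrier functions, much is known about this value. Every regular cone in $\Re^N$ admits the value $N$, by Hildebrand [6] and Fox [4]. For the $r$-norm cone, Nesterov [11] gave a construction with value $4n$. Hildebrand [5] settled the case $r=\infty$ and obtained lower bounds for three-dimensional cones; see also the recent work [15] on the power cone. For fixed $r\ne2$, Bubeck, Cohen, Lee and Li [3] proved an almost linear lower bound in $n$, under a symmetry assumption on the barrier. We determine the order for all barrier functions, uniformly in $r$ and $n$, and show that barrier maps obey a different law.

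In Section 2 we check that duality and path-following work for barrier maps. In Section 3 we construct such maps for $\mathcal K_f$. The reason for the gain is simple. A barrier function must reproduce the values of $f$, and an error in these counts linearly. A barrier map needs to approximate only $\nabla f$, and an error there counts quadratically. In Section 4 we prove matching lower bounds and state the main result, Theorem 4.3.

## 2 Self-Dual Embedding with a Barrier Map

All cones below are *regular*, that is, closed, convex, solid and pointed. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norms of linear and multilinear maps.

A *barrier function* for $\mathcal K\subseteq\Re^N$ with complexity value $\nu$ is a convex $C^3$ function $F$ on $\mathrm{int}\,\mathcal K$ that tends to infinity at the boundary and satisfies

$$F(tx)=F(x)-\nu\log t,\qquad |\nabla^3F(x)[h,h,h]|\le2(\nabla^2F(x)[h,h])^{3/2}.$$

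**Definition 2.1** *A $C^2$ map $G:\mathrm{int}\,\mathcal K\to\Re^N$ is a barrier map with complexity value $\nu$ if the following hold.*

(B1) *$G(tx)=G(x)/t$ for $t>0$, and $x^TG(x)=-\nu$.*

(B2) *$\|h\|_x^2:=h^TG'(x)h>0$ for $h\neq0$, and $|k^TG''(x)[h,h']|\le2\|h\|_x\|h'\|_x\|k\|_x$ for all $h,h',k$.*

(B3) *$|G(x)|\to\infty$ as $x$ tends to a boundary point.*

The gradient of a barrier function is a barrier map with the same value [12]. Let $\nu_{\rm fun}(\mathcal K)$ and $\nu_{\rm map}(\mathcal K)$ be the infima of the complexity values of the two kinds. By [4, 6],

$$\nu_{\rm map}(\mathcal K)\le\nu_{\rm fun}(\mathcal K)\le N. \tag{1}$$

The arguments in this section adapt the standard ones of [12, 13]. The norm dual to $\|\cdot\|_x$ is denoted by $\|\cdot\|_x^*$.

**Lemma 2.2** *(i) Conditions (B1) and (B2) imply $\|x\|_x=\|G(x)\|_x^*=\sqrt\nu$ and*

$$\|k\|_x\le-k^TG(x)\quad\text{for all }k\in\mathcal K. \tag{2}$$

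*In particular, $\nu\ge1$ and $-G(x)\in\mathrm{int}\,\mathcal K^*$.*

*(ii) If $G$ is a barrier map and $\lambda=\|h\|_x<1$, then $x+h\in\mathrm{int}\,\mathcal K$ and*

$$\|G(x+h)-G(x)-G'(x)h\|^*_{x+h}\le\lambda^2/(1-\lambda)^2.$$

**Proof.** Differentiating the two identities in (B1) gives $G'(x)x=G'(x)^Tx=-G(x)$. So the symmetric part of $G'(x)$ sends $x$ to $-G(x)$, which yields the two norms in (i).

By (B2),

$$\Big|\frac d{dt}\|k\|_{x+th}\Big|\le\|h\|_{x+th}\|k\|_{x+th}. \tag{3}$$

In particular, $1/\|h\|_{x+th}$ is 1-Lipschitz in $t$. For $k\in\mathrm{int}\,\mathcal K$ we have $G(x+tk)=G(k+x/t)/t\to0$ as $t\to\infty$. Hence

$$-k^TG(x)=\int_0^\infty\|k\|^2_{x+tk}\,dt\ge\int_0^\infty(t+1/\|k\|_x)^{-2}dt=\|k\|_x,$$

and (2) follows by continuity.

For (ii), as long as $x+th$ is interior and $0\le t\le1$, inequality (3) gives

$$(1-t\lambda)\|k\|_x\le\|k\|_{x+th}\le\|k\|_x/(1-t\lambda).$$

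Thus $G''$, and hence $G$, stays bounded along the segment. By (B3) the segment cannot reach the boundary. The Taylor remainder, paired with $k$, is at most

$$\|k\|_x\int_0^1\frac{2(1-t)\lambda^2}{(1-t\lambda)^3}\,dt=\frac{\lambda^2}{1-\lambda}\|k\|_x\le\frac{\lambda^2}{(1-\lambda)^2}\|k\|_{x+h}.$$

**Q.E.D.**

A barrier map has no conjugate function in general. The inverse map takes its place.

**Proposition 2.3** *(i) If $G$ is a barrier map for $\mathcal K$, then $G_*(-G(x)):=-x$ defines a barrier map for $\mathcal K^*$ with the same complexity value.*

*(ii) Let $G_i$ be barrier maps for $\mathcal K_i$ with values $\nu_i$. Let $L_i$ be linear maps with $\bigcap_i\ker L_i=\{0\}$, and suppose that some $x^0$ has $L_ix^0\in\mathrm{int}\,\mathcal K_i$ for all $i$. Then $\sum_iL_i^TG_i(L_ix)$ is a barrier map for $\bigcap_iL_i^{-1}\mathcal K_i$ with value $\sum_i\nu_i$.*

**Proof.** (i) By (B2), $-G$ is an injective local diffeomorphism. If $-G(x_j)\to s\in\mathrm{int}\,\mathcal K^*$, then the $x_j$ are bounded by (B1), and their limit points are interior by (B3). So the image of $-G$ is open and closed in $\mathrm{int}\,\mathcal K^*$, and equals it. Conditions (B1) and (B3) for $G_*$ follow from those for $G$.

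Put $J=G'(x)$, so that $G_*'=J^{-1}$. For $a=Jh$, $a'=Jh'$ and $b=J^Tk$ we have

$$a^TJ^{-1}a=\|h\|_x^2,\qquad b^TJ^{-1}b=\|k\|_x^2,\qquad b^TG_*''[a,a']=k^TG''[h,h'].$$

This proves (B2).

(ii) Condition (B1) is clear, and (B2) follows from the Cauchy–Schwarz inequality. Since $-G_i\in\mathcal K_i^*$, each term $-(L_ix^0)^TG_i$ is at least a fixed positive multiple of $|G_i|$. Summing gives (B3). **Q.E.D.**

Now consider the problem $\min\{c^Tx\mid Ax=b,\ x\in\mathcal K\}$. Take $x^0\in\mathrm{int}\,\mathcal K$ and put

$$s^0=-G(x^0),\quad r_p=b-Ax^0,\quad r_d=s^0-c,\quad r_g=1+c^Tx^0,\quad\beta=1+\nu.$$

The embedded problem of [9, 16] is

$$\begin{array}{lll}(SD)&\text{minimize}&\beta\theta\\&\text{subject to}&Ax-b\tau+r_p\theta=0\\&&-A^Ty+c\tau+r_d\theta=s\\&&b^Ty-c^Tx+r_g\theta=\kappa\\&&-r_p^Ty-r_d^Tx-r_g\tau=-\beta\\&&x\in\mathcal K,\ \tau\ge0,\ s\in\mathcal K^*,\ \kappa\ge0.\end{array}$$

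Its optimal value is zero. We use the centering equations $s=-\mu G(x)$ and $\tau\kappa=\mu$.

**Theorem 2.4** *Let $0<\delta\le1/2$. Starting from $(y,x,\tau,\theta,s,\kappa)=(0,x^0,1,1,s^0,1)$, a feasible solution of (SD) with $\theta\le\delta$ is reached in $O(\sqrt\nu\log\frac1\delta)$ Newton steps. Each step evaluates $G$ and $G'$ once and solves one linear system.*

**Proof.** Write $z=(x,\tau)$ and $u=(s,\kappa)$. Then $\hat G(z)=(G(x),-1/\tau)$ is a barrier map with value $\beta$. We maintain the linear equations of (SD) and the inequality

$$\|u/\mu+\hat G(z)\|_z^*\le1/9, \tag{4}$$

which holds at the start with $\mu=1$.

Divide $\mu$ by $1+1/(8\sqrt\beta)$. By Lemma 2.2(i), the left side of (4) becomes at most $\frac98\cdot\frac19+\frac18=\frac14$. Next take a step that preserves the linear equations and satisfies

$$\Delta u/\mu+\hat G'(z)\Delta z=-(u/\mu+\hat G(z)).$$

Such a step exists. Indeed, after $\Delta u$ is eliminated, the system matrix is a skew-symmetric matrix plus $\mu\hat G'(z)$ in the $z$-block. Every vector in the kernel of its transpose therefore has zero $z$-part, and is orthogonal to the right side.

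Skew-symmetry also gives $\Delta z^T\Delta u=0$, so that $\|\Delta z\|_z\le1/4$. By Lemma 2.2(ii) the new point is interior and satisfies (4).

Finally, (2) and (4) imply $u\in\mathcal K^*\times\Re_+$, and $\beta\theta=z^Tu\le\mu(\beta+\sqrt\beta/9)$. Hence $\theta\le2\mu$. **Q.E.D.**

Nothing is gained for linear programming. On $\Re^N_+$, Lemma 2.2 gives $-x_iG_i(x)\ge\|x_ie_i\|_x\ge1$ for each $i$, and so $\nu\ge N$.

## 3 Barrier Maps for Convex Constraints

From now on, $c$ and $C$ denote positive absolute constants, which may change from line to line. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute as well.

In this section $f:\Re^n\to\Re$ is convex, $C^2$ and of superlinear growth, so that $\mathcal K_f$ is regular. For $\bar x=(p,q,x)\in\mathrm{int}\,\mathcal K_f$ put

$$\xi=x/p,\qquad\eta=q/p,\qquad g=\eta-f(\xi).$$

The barrier $F_f$ itself is self-concordant on the whole cone only if $f$ is quadratic. Indeed, at $p=1$ and in the direction $(0,\nabla f^Th,h)$, its second and third derivatives are $\nabla^2f[h,h]/g$ and $\nabla^3f[h,h,h]/g$, and $g$ can be arbitrarily large.

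For a $C^2$ map $T:\Re^n\times\Re_{++}\to\Re^n$, define

$$G_T(\bar x)=-\frac1{pg}\begin{bmatrix}2g-\eta+\xi^TT(\xi,g)\\1\\-T(\xi,g)\end{bmatrix}. \tag{5}$$

The choice $T=\nabla f(\xi)$ gives $\nabla F_f$, which is formula (15) of [16]. Every choice of $T$ satisfies (B1) with $\nu=2$.

We shall take for $T$ a smoothing of $\nabla f$ whose radius shrinks with $g$. Smoothing at a scale tied to the distance from the boundary is the idea of the Beurling–Ahlfors extension [2]; see [7] for a Gaussian version for monotone maps.

To test (B2) at a point with coordinates $(p_0,\xi_0,g_0)$, choose an invertible matrix $B$. Let $\ell$ be the affine function tangent to $f$ at $\xi_0$, and introduce the *normalized coordinates*

$$p=p_0\tilde p,\quad\xi=\xi_0+\sqrt{g_0}\,B\tilde\xi,\quad\eta=\ell(\xi)+g_0\tilde\eta,\quad g=g_0\tilde g. \tag{6}$$

This is a linear change of $\bar x$ that moves the point to $\bar e=(1,1,0)$. It transforms $f$ and $T$ into

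$$\tilde f=(f-\ell)/g_0,\qquad\tilde T=B^T(T-\nabla f(\xi_0))/\sqrt{g_0}.$$

Formula (5) keeps its form under this change, as one sees from

$$-G_T^T\,d\bar x=2\,dp/p+(d\eta-T^Td\xi)/g.$$

We measure the departure from the quadratic case by

$$\phi(\tilde\xi)=\tilde f(\tilde\xi)-\tfrac12|\tilde\xi|^2,\qquad w(\tilde\xi,\tilde g)=\tilde T(\tilde\xi,\tilde g)-\tilde\xi.$$

**Lemma 3.1** *There is an absolute constant $\alpha_0\in(0,1]$ with the following property. Let $\alpha\le\alpha_0$. Suppose that for every $(\xi_0,g_0)$ one can choose $B$ so that, at $(\tilde\xi,\tilde g)=(0,1)$,*

$$|w|+\|w'\|\le\alpha,\qquad\|w''\|+\|\nabla^2\phi\|\le M.$$

*Then a positive multiple of $G_T$ is a barrier map for $\mathcal K_f$ with complexity value at most $2(1+C\alpha+CM)^2$.*

**Proof.** We work in the coordinates (6) and drop the tildes. The function $F_0=-\log(pq-\frac12|x|^2)$ is the standard barrier of a second order cone. It satisfies $\nabla^2F_0(\bar e)=I$ and $\|\nabla^3F_0(\bar e)\|\le2$. With $\hat g=\eta-\frac12|\xi|^2$ we have $g=\hat g-\phi$, and

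$$\nabla F_0-G_T=\frac{\phi(\xi)}{pg\hat g}\begin{bmatrix}|\xi|^2-\eta\\1\\-\xi\end{bmatrix}+\frac1{pg}\begin{bmatrix}\xi^Tw\\0\\-w\end{bmatrix}.$$

At $\bar e$ we have $p=g=\hat g=1$, $\phi=0$ and $\nabla\phi=0$. The first two derivatives of $\xi$, $\eta$ and $\hat g$ with respect to $\bar x$ are $O(1)$ there. Those of $g$ are $O(1)$ and $O(1+M)$ respectively. The product and chain rules therefore give

$$\|G_T'(\bar e)-I\|\le C\alpha,\qquad\|G_T''(\bar e)\|\le2+C(\alpha+M).$$

Choose $\alpha_0$ so that $C\alpha_0\le1/2$. Then $h^TG_T'(\bar e)h\ge(1-C\alpha)|h|^2$, and (B2) holds with 2 replaced by $2\Lambda$, where $1\le\Lambda=1+O(\alpha+M)$. Consequently $G=\Lambda^2G_T$ satisfies (B1) and (B2) with $\nu=2\Lambda^2$.

It remains to check (B3), in the original coordinates. At a boundary point with $p>0$, the second component of (5) blows up. For the other boundary points, fix $k\in\mathrm{int}\,\mathcal K_f$ with first component 1. In the coordinates normalized at $\bar x$, that component is $1/p$. Thus (2) gives $-k^TG(\bar x)\ge\|k\|_{\bar x}\ge1/(2p)$, which blows up as $p\to0$. **Q.E.D.**

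**Theorem 3.2** *Suppose that $(1-\epsilon)Q\preceq\nabla^2f(x)\preceq(1+\epsilon)Q$ for all $x\in\Re^n$, where $Q\succ0$ and $0<\epsilon<1$. Then*

$$\nu_{\rm map}(\mathcal K_f)\le2+C(\epsilon n^{1/4}+\epsilon^4n).$$

**Proof.** We may take $Q=I$. Let $c_0$ be a small absolute constant. If $\epsilon>c_0$, the claim follows from (1). Otherwise let $Z$ be a standard Gaussian vector in $\Re^n$, and for $\sigma>0$ put

$$T(\xi,g)=\int_0^\infty \mathsf E\,\nabla f(\xi+\sigma\sqrt{2t}\,Z)\;g^{-1}e^{-t/g}\,dt. \tag{7}$$

The normalization with $B=I$ preserves both (7) and the hypothesis on $f$. Hence $w$ is given by (7) with $\phi$ in place of $f$, where $\nabla\phi(0)=0$ and $\|\nabla^2\phi\|\le\epsilon$ everywhere.

For $U(\xi)=\mathsf E\,\nabla\phi(\xi+sZ)$ we have

$$|U(\xi)|\le\epsilon(|\xi|+s\sqrt n),\qquad\|U'\|\le\epsilon,\qquad\|U''\|\le\epsilon/s.$$

The last bound follows from $U''[h,h']=s^{-1}\mathsf E[(Z^Th')\nabla^2\phi(\xi+sZ)h]$.

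Derivatives in $g$ fall on the weight in (7). At $g=1$, the weight and its first two derivatives are $O((1+t)^2e^{-t})$. By dominated convergence $T$ is $C^2$, and the bounds in Lemma 3.1 hold with

$$\alpha=C\epsilon(1+\sigma\sqrt n),\qquad M=C(\alpha+\epsilon/\sigma).$$

Take $\sigma=\min\{n^{-1/4},\,c_0/(\epsilon\sqrt n)\}$. Then $\alpha\le\alpha_0$ if $c_0$ is small, and $\alpha+M=O(\epsilon n^{1/4}+\epsilon^2\sqrt n)$. The lemma gives the result. **Q.E.D.**

Consider a convex program with $m$ such constraints, each with its own $Q$ and with $\epsilon=O(n^{-1/4})$. By Proposition 2.3, the cone $\bigcap_i\mathcal K_{f_i}$ of [16] has a barrier map with value $O(m)$. Given exact evaluations of this map and its Jacobian, Theorem 2.4 extends to this class the bound $O(\sqrt m\log\frac1\delta)$ that [16] obtained for quadratic constraints.

We turn to the norm cones $\mathcal C_{r,n}=\{(t,x)\in\Re\times\Re^n\mid t\ge\|x\|_r\}$.

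**Theorem 3.3** *Let $1<r<\infty$ and $\epsilon=|1-2/r|$. Then*

$$\nu_{\rm map}(\mathcal C_{r,n})\le C(1+\epsilon^4n),\qquad\nu_{\rm fun}(\mathcal C_{r,n})\le C(1+\epsilon^3n).$$

**Proof.** Passing to the conjugate exponent preserves $\epsilon$. It also preserves both complexity values, by Proposition 2.3(i) and by conjugation of barrier functions [12]. The case $r=2$ is standard. In view of (1), we may therefore assume that $r>2$ and $\epsilon\le c_0$, for a small absolute constant $c_0\le1/3$. Then $r-2\le3\epsilon$.

Let $f(x)=\|x\|_r^r/r$. The cone $\mathcal C_{r,n}$ is the section $p=t$, $q=t/r$ of $\mathcal K_f$, so it suffices to treat $\mathcal K_f$.

*The smoothing.* Fix a smooth function $\chi$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. For $\sigma>0$ put

$$\varphi(s)=\chi(s)\frac{s^2}2+(1-\chi(s))\frac{|s|^r}r,\qquad\hat f(\xi,g)=\sum_{i=1}^n\rho^r\varphi(\xi_i/\rho),\qquad\rho=(\sigma^2g)^{1/r}.$$

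The function $\hat f$ is smooth. Fix $(\xi_0,g_0)$, with the corresponding $\rho_0$. Call the index $i$ *small* if $|\xi_{0i}|\le2\rho_0$, and *large* otherwise. Let $B$ be diagonal, with $B_{ii}=\rho_0^{1-r/2}$ for small $i$ and $B_{ii}=|\xi_{0i}|^{1-r/2}$ for large $i$. In the coordinates (6), write

$$R(\tilde\xi,\tilde g):=(\hat f-\ell)/g_0-\tfrac12|\tilde\xi|^2=\sum_iR_i(\tilde\xi_i,\tilde g).$$

We claim that

$$|\partial_{\tilde\xi_i}^{\,j}\partial_{\tilde g}^{\,l}R_i(0,1)|\le C\epsilon\sigma^{2-j}\qquad(j+l\le3). \tag{8}$$

For large $i$, the $i$th term of $\hat f$ equals $|\xi_i|^r/r$ near the point. The only nonzero quantities in (8) are then the pure second and third derivatives in $\tilde\xi_i$. Their absolute values are $r-2$ and $(r-1)(r-2)\sqrt{g_0}\,|\xi_{0i}|^{-r/2}$. Since $\sqrt{g_0}=\rho_0^{r/2}/\sigma$, the claim holds.

For small $i$, put $s_0=\xi_{0i}/\rho_0\in[-2,2]$ and $s=s_0+\tilde\xi_i/\sigma$. Then

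$$\frac{R_i}{\sigma^2}=\Big[\tilde g\,\varphi(\tilde g^{-1/r}s)-\frac{s^2}2\Big]+\Big[\frac{s_0^2}2-\frac{|s_0|^r}r\Big]+\big(s_0-s_0|s_0|^{r-2}\big)(s-s_0).$$

The two coefficients involving $s_0$ are $O(\epsilon)$, uniformly on $[-2,2]$. On that interval, $\varphi(s)-s^2/2$ and its first three derivatives are $O(\epsilon)$. If $\varphi(s)$ is replaced by $s^2/2$, the first bracket becomes $(\tilde g^{\epsilon}-1)s^2/2$. So all derivatives of $R_i/\sigma^2$ in $(s,\tilde g)$ of order at most three are $O(\epsilon)$ at $(s_0,1)$. This proves (8).

Since $R$ is separable in $\tilde\xi$, its derivatives of total order at most three at $(0,1)$ have norms

$$O(\epsilon\sigma^2n),\qquad O(\epsilon\sigma\sqrt n),\qquad O(\epsilon),\qquad O(\epsilon/\sigma), \tag{9}$$

according as they contain 0, 1, 2 or 3 differentiations in $\tilde\xi$.

*The barrier map.* Take $T=\nabla_\xi\hat f$. Then $w=\nabla_{\tilde\xi}R$, so the first entry of (9) plays no role. The matrix $\nabla^2\phi(0)$ is diagonal with bounded entries. With $\sigma=c_0/(\epsilon\sqrt n)$, Lemma 3.1 applies with $\alpha=O(c_0)$ and $M=O(1+\epsilon^2\sqrt n/c_0)$. This proves the first bound.

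*The barrier function.* Take instead $\sigma^2=c_0/(\epsilon n)$. The first three entries of (9) are then $O(c_0)$. For small $c_0$ this gives $|\hat f-f|\le g/2$ and $|\partial_g\hat f|\le1/2$ everywhere. In the manner of a regularized distance [8], redefine $g$ as the unique solution of

$$\eta=g+\hat f(\xi,g).$$

This $g$ is smooth on $\mathrm{int}\,\mathcal K_f$, and $0<g\le2(\eta-f(\xi))$. Hence $F=-2\log p-\log g$ is 2-logarithmically homogeneous. It tends to infinity at the boundary, because $F\ge F_f-\log2$.

Normalize as in (6), and shift $\tilde\eta$ by $R(0,1)$ so that the point is again $\bar e$. The equation for $g$ becomes

$$\tilde g+R(\tilde\xi,\tilde g)-R(0,1)=\tilde\eta-\tfrac12|\tilde\xi|^2.$$

Differentiate it three times at $\bar e$ and use (9). The first two derivatives of $\tilde g$ differ from those of the right side by $O(c_0)$, and the third is $O(1+\epsilon/\sigma)$. Thus

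$$\nabla^2F(\bar e)=I+O(c_0),\qquad\|\nabla^3F(\bar e)\|=O(1+\epsilon/\sigma).$$

Multiplying $F$ by $C(1+\epsilon^2/\sigma^2)=C(1+\epsilon^3n/c_0)$ makes it self-concordant. **Q.E.D.**

## 4 The Optimal Complexity Values

For the lower bounds we reverse the construction and extract a smoothing of $\nabla f$ from an arbitrary barrier map. In this section $f:\Re^n\to\Re$ is any convex function for which $\mathcal K_f$ is regular. Put $\omega(D)=\min\{D,D^{3/2}\}$.

**Lemma 4.1** *Let $G$ be a barrier map for $\mathcal K_f$ with value $\nu$. For $v>0$ and $x\in\Re^n$ there is a unique $q=q_v(x)>f(x)$ at which the second component of $G(1,q,x)$ equals $-v$. It is a $C^2$ function of $(v,x)$. Let $Y_v(x)\in\Re^n$ be the last block of $G(1,q_v(x),x)$. Then*

$$v\,(q_v(x)-f(x'))+Y_v(x)^T(x'-x)\le\nu\quad\text{for all }x'. \tag{10}$$

*Moreover, each function $\psi(t)=e_i^TY_v(x+te_i)$ is increasing. If it increases by $D$ on an interval of length at most 3, then it differs from its chord on that interval by at most $4\omega(D)$.*

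**Proof.** Let $e_q=(0,1,0)\in\mathcal K_f$, $\bar x=(1,q,x)$ and $V(q)=-e_q^TG(\bar x)$. Then $V'=-\|e_q\|_{\bar x}^2<0$. By Lemma 2.2,

$$V\ge\|e_q\|_{\bar x}\ge1/(q-f(x)).$$

Also $G(\bar x)^T(\bar x'-\bar x)\le\nu$ for all $\bar x'\in\mathcal K_f$, by (B1) and (2). The choice $\bar x'=(1,f(x),x)$ gives $V\le\nu/(q-f(x))$. So $V$ takes every positive value exactly once, and $q_v(x)$ is $C^2$ by the implicit function theorem. The choice $\bar x'=(1,f(x'),x')$ gives (10).

Consider the curve $\gamma(t)=(1,q_v(x+te_i),x+te_i)$ at a fixed $t$, with $h=\gamma'$ and $J=G'(\gamma)$. Since $e_q^TG(\gamma)$ is constant, we have $e_q^TJh=0$. Hence $\psi'=h^TJh>0$.

Choose $k\in h+\Re e_q$ with $k^TJe_q=0$. Then $k^TJk=k^TJh=\psi'$. Since $\gamma''\in\Re e_q$,

$$\psi''=k^T(G\circ\gamma)''=k^TG''[h,h].$$

By (B2), $|\psi''|\le2(\psi')^{3/2}$. Equivalently, $(\psi')^{-1/2}$ is 1-Lipschitz.

Let the interval have length $L\le3$. Somewhere in it $\psi'=D/L$. If $LD\le1/4$, the Lipschitz property gives $\psi'\le4D/L$ throughout. The distance to the chord is then at most

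$$\frac{L^2}8\max|\psi''|\le2L^{1/2}D^{3/2}.$$

By monotonicity the distance is always at most $D$, which is less than $2L^{1/2}D^{3/2}$ when $LD>1/4$. So both bounds hold in all cases. **Q.E.D.**

The next proof compares two product distributions whose first two moments agree, as in Lindeberg's proof of the central limit theorem. That high dimension obstructs approximation by functions with controlled third derivatives goes back to Nemirovskii and Semenov [10].

**Theorem 4.2** *Let $0<\epsilon\le1$. Let $\varphi\in C^3[-1,4]$ satisfy $0\le\varphi''\le60$ on $[-1,4]$ and $\varphi'''\ge\epsilon/6$ on $[0,3]$. Suppose that $f$ differs from $f_0(x)=\sum_i\varphi(x_i)$ by at most $1/2$ on $[-1,4]^n$. Then*

$$\nu_{\rm map}(\mathcal K_f)\ge c\,\epsilon^4n,\qquad\nu_{\rm fun}(\mathcal K_f)\ge c\,\epsilon^3n.$$

**Proof.** Let $G$ be a barrier map with value $\nu\ge1$, and let $v\le1$. For $x\in[0,3]^n$ put

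$$d_i(x)=e_i^TY_v(x)-v\varphi'(x_i).$$

For $\|h\|_\infty\le1$, inequality (10) and $q_v(x)>f(x)$ give

$$Y_v(x)^Th-v(f_0(x+h)-f_0(x))\le2\nu.$$

Hence $\sum_i(d_ih_i-30vh_i^2)\le2\nu$. Choosing each $h_i$ in $\{0,\pm\lambda\}$, we obtain

$$\sum_i\big(|d_i(x)|-30v\lambda\big)_+\le2\nu/\lambda\qquad(0<\lambda\le1). \tag{11}$$

From now on let $v=10^{-14}\epsilon^2$.

*Barrier maps.* Consider a line of the grid $\{0,1,2\}^n$ in direction $i$, and suppose that $|d_i|\le v\epsilon/48$ at its three points. At the midpoint, $v\varphi'$ differs from its chord by at least $v\epsilon/12$. So $\psi$ differs from its chord by at least $v\epsilon/24$, while it increases by at most $121v$. Lemma 4.1 then gives $v\epsilon/24\le4(121v)^{3/2}$, which is false for our $v$.

Thus, for every $i$, we have $|d_i|>v\epsilon/48$ on at least a third of the grid. Take $\lambda=\epsilon/2880$ and average (11) over the grid. This gives

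$$\frac n3\cdot\frac{v\epsilon}{96}\le\frac{5760\,\nu}\epsilon,$$

that is, $\nu\ge c\epsilon^4n$.

*Barrier functions.* Suppose now that $G=\nabla F$, and let

$$\Psi_v(x)=\min_q\{F(1,q,x)+vq\}.$$

The minimum is attained at $q_v(x)$, so $\nabla\Psi_v=Y_v$ and $\partial_v\Psi_v=q_v$. By (10), $f<q_v\le f+\nu/v$ for every $v>0$. Integrating from $v$ to $2v$, we get

$$|\Psi_{2v}-\Psi_v-vf_0|\le2\nu\quad\text{on }[0,3]^n. \tag{12}$$

This is the step that has no counterpart for barrier maps.

For $0\le t\le1$, let $\mathsf E_t$ denote the expectation when the coordinates of $x$ are independent and take the values $0,1,2,3$ with probabilities

$$\tfrac14(1,1,1,1)+\tfrac t{24}(-1,3,-3,1).$$

All these probabilities are at least $1/8$. For a function $u$ on the grid, differentiation in $t$ gives

$$\mathcal Du:=\mathsf E_1u-\mathsf E_0u=\frac1{24}\int_0^1\sum_i\mathsf E_t\Delta_iu\,dt,$$

where $\Delta_iu=u|_{x_i=3}-3u|_{x_i=2}+3u|_{x_i=1}-u|_{x_i=0}$. In particular, $\mathcal Df_0\ge\epsilon n/144$.

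On a line in direction $i$, parametrized by $x_i$, we have

$$\Delta_i\Psi_v=\int_0^1\big(\psi(s+2)-2\psi(s+1)+\psi(s)\big)\,ds.$$

By Lemma 4.1, $|\Delta_i\Psi_v|\le16\,\omega(D_i)$, where $D_i=\psi(3)-\psi(0)$. With $b_i=(|d_i|-30v)_+$,

$$D_i\le240v+b_i|_{x_i=0}+b_i|_{x_i=3}.$$

The function $\omega$ is increasing and $\frac32$-Lipschitz. Moreover, $\mathsf E_t(b_i|_{x_i=0}+b_i|_{x_i=3})\le8\,\mathsf E_tb_i$, and $\sum_ib_i\le2\nu$ by (11) with $\lambda=1$. It follows that

$$|\mathcal D\Psi_v|\le\tfrac23n(240v)^{3/2}+16\nu.$$

The same holds with $2v$ in place of $v$. Together with (12), this yields

$$v\epsilon n/144\le10^4nv^{3/2}+36\nu.$$

The first term on the right equals $v\epsilon n/1000$. Hence $\nu\ge c\epsilon^3n$. **Q.E.D.**

We can now answer the question of the introduction.

**Theorem 4.3** *Let $n\ge1$, $1<r<\infty$ and $\epsilon=|1-2/r|$. Then, with absolute constants,*

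$$\nu_{\rm fun}(\mathcal C_{r,n})=\Theta(1+\epsilon^3n),\qquad\nu_{\rm map}(\mathcal C_{r,n})=\Theta(1+\epsilon^4n).$$

*In particular, when $\epsilon=n^{-1/4}$ the cone has a barrier map with complexity value $O(1)$, while every barrier function has complexity value at least $cn^{1/4}$.*

**Proof.** The upper bounds are Theorem 3.3. By duality, and since $\nu\ge1$, it suffices to prove the lower bounds $c\epsilon^3n$ and $c\epsilon^4n$ for $\mathcal C_{r,n+1}$ with $r>2$.

Write its points as $(p+q,\,p-q,\,x)$ with $x\in\Re^n$. The cone then becomes $\mathcal K_{f_1}$, where $f_1(x)$ is the unique solution $q\ge0$ of

$$(1+q)^r-|1-q|^r=\|x\|_r^r.$$

As $x\to0$ we have $f_1(x)=(1+o(1))\|x\|_r^r/(2r)$. Let $\mathbf 1$ be the vector of ones, and for $\lambda>0$ put

$$f(x)=2r\lambda^{-r}f_1\big(\lambda(\mathbf 1+x/r)\big).$$

The cone $\mathcal K_f$ is linearly isomorphic to $\mathcal K_{f_1}$. As $\lambda\to0$, the function $f$ converges uniformly on $[-1,4]^n$ to $\sum_i\varphi(x_i)$, where $\varphi(s)=(1+s/r)^r$. On $[-1,4]$ we have $0\le\varphi''\le e^4<60$. On $[0,3]$,

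$$\varphi'''(s)=\frac{r-1}r\,\epsilon\,(1+s/r)^{r-3}\ge\frac12\cdot\epsilon\cdot\frac25.$$

So Theorem 4.2 applies for small $\lambda$. **Q.E.D.**

A self-concordant barrier with parameter $\vartheta$ for a convex body yields a barrier function with value $O(\vartheta)$ for its conic hull [12, Proposition 5.1.4]. The order $1+\epsilon^3n$ is therefore also the best possible for the unit ball of $\|\cdot\|_r$. This removes both the symmetry assumption and the logarithmic loss from the bound of [3].

The separation persists when the value for maps is arbitrarily close to 2, the value of the standard second order cone barrier. For $0<\gamma<1$ and $\epsilon=\gamma n^{-1/4}$, consider

$$f(x)=\sum_{i=1}^n\Big(\tfrac12x_i^2-9\epsilon\sin(x_i/3)\Big).$$

Theorems 3.2 and 4.2 give

$$\nu_{\rm map}(\mathcal K_f)\le2+C\gamma,\qquad\nu_{\rm fun}(\mathcal K_f)\ge c\gamma^3n^{1/4}.$$

For small $\gamma$ the barrier map is elementary. It is a multiple of (5), with (7) evaluated as

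$$T_i(\xi,g)=\xi_i-\frac{3\epsilon\cos(\xi_i/3)}{1+g/(9\sqrt n)}.$$

Our lower bounds concern complexity values, and hence the iteration bounds derived from them. They do not bound the number of steps of an arbitrary algorithm, and our constants exhibit the separation only in very high dimension. We do not know whether $\nu_{\rm fun}/\nu_{\rm map}$ can exceed the order $n^{1/4}$ on other cones of dimension $n$.
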